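# Accelerated Bregman proximal methods for every reference function: polynomial, logistic, and self-concordant objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which convex objectives admit acceleration under relative smoothness when nothing is assumed about the geometry of the reference function. The answer is given by a one-dimensional modulus $\sigma_f$ of the objective alone. A new Bregman proximal method, which averages gradients instead of points, attains the rate $\mathcal O(\sigma_f(1/k))$ for every reference function and every convex regularizer, without knowing $\sigma_f$. For convex polynomials of degree $p$ the rate is $\mathcal O(p^2/k^2)$ in every dimension. A variant gives the rate $\mathcal O(1/k^2)$ for all self-concordant objectives, including regularized D-optimal design and Poisson likelihood problems. A single construction shows that these rates are optimal, up to logarithmic factors, among methods that query feasible points with finite precision.

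## 1 Introduction

Let $f$ and $\Psi$ be convex functions on a finite dimensional real vector space $\mathbb E$, and consider the problem

$$\min_{x\in\mathbb E}\ \phi(x):=f(x)+\Psi(x). \tag{1}$$

A convex *reference function* $h$ defines the Bregman distance $D_h(u,z):=h(u)-h(z)-\langle\nabla h(z),u-z\rangle$ and the *Bregman step*

$$g\mapsto \arg\min_u\{a(\langle g,u\rangle+\Psi(u))+D_h(u,z)\}. \tag{2}$$

The function $f$ is *$L$-smooth and $\mu$-strongly convex relative to $h$* if

$$\mu D_h(u,z)\le D_f(u,z)\le L D_h(u,z). \tag{3}$$

Under (3) the Bregman proximal gradient method satisfies $\phi(x_k)-\phi(u)\le LD_h(u,x_0)/k$. When $\mu>0$ it needs $\mathcal O((L/\mu)\log(1/\epsilon))$ iterations [4, 14]. The question of accelerating these rates was raised in [14, 19].

The known positive answers need more than (3). Auslander and Teboulle [2] take $h$ strongly convex and $\nabla f$ Lipschitz. Hanzely, Richtárik, and Xiao [10] introduced triangle scaling of $D_h$. Gutman and Peña [9] obtain the rate $\mathcal O(1/k^\gamma)$, without knowing $\gamma$, under the related condition

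$$D_f((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z)\le\theta^\gamma LD_h(z,\tilde z) \tag{4}$$

or a weaker variant of it. Later results [11, 17, 21] involve gain factors or further conditions tied to the geometry of $h$. Such conditions are restrictive. For instance, (4) fails for all $L,\gamma$ when $f(x)=h(x)=x^4$, as one sees by taking $x=1$, $\tilde z=0$, $\theta=1/2$, and $z\to0$.

On the negative side, Dragomir, Taylor, d'Aspremont, and Bolte [8] proved that no Bregman gradient method beats $1/k$ for all pairs $(f,h)$. Aguirre and Ostrovskii [1] proved the same for all first-order methods when $h$ is the Shannon entropy. Yet the experiments in [9, 10] show the rate $1/k^2$ on D-optimal design and Poisson inverse problems, where the theory in those papers does not guarantee it.

### 1.1 Main contribution: acceleration as a property of the objective

Let $X$ be the feasible region, defined in Assumption 1 below. For $\theta\in(0,1]$ let $\sigma_f(\theta)$ be the smallest number such that

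$$D_f(x+\theta(z-x),x)\le\sigma_f(\theta)\,D_f(z,x)\quad\text{for all }x,z\in X. \tag{5}$$

We call $\sigma_f$ the *segment modulus* of $f$. It involves neither $h$ nor a norm. Convexity gives $\sigma_f(\theta)\le\theta$, and quadratics have $\sigma_f(\theta)=\theta^2$. Upper bounds on the modulus are preserved by nonnegative sums and affine substitutions.

The methods in [2, 9, 10] feed the step (2) with the gradient at an average of two points $x_k,z_k$. We feed it with an average of $\nabla f(x_k)$ and $\nabla f(z_k)$. This change leads to the following results, in which $R:=LD_h(u,x_0)$ and $h$ is arbitrary.

- For every $f$ satisfying (3), $\phi(x_k)-\phi(u)=\mathcal O(\sigma_f(1/k)R)$ with an absolute constant. See Theorem 2.
- For convex polynomials of degree $p$, $\phi(x_k)-\phi(u)\le4(p-1)^2R/k^2$. When $\mu>0$, $\mathcal O(p\sqrt{L/\mu}\log(1/\epsilon))$ iterations suffice. For logistic and exponential losses, $p^2$ is replaced by the range of the margins. See Corollary 2.
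- For $M$-self-concordant $f$, a level version of the method has error $\mathcal O(R/k^2+M^2R^2/k^3)$. See Theorem 3.
- The sublinear rates above are optimal up to logarithmic factors, including their dependence on $\sigma_f$, $p$, and $M$. See Theorem 4 and Corollary 4. The lower bounds allow randomization and full knowledge of $h$ and $\Psi$. They assume that $f$ is queried at feasible points with finite precision.

Inequalities of the form (5), imposed on the reference function, have been used to analyze Frank–Wolfe methods [18]. Our level method combines ideas from [12, 13] with a Frank–Wolfe estimate in the spirit of [22]. The lower bound uses the familiar principle of revealing an instance one piece at a time [15, 20].

### 1.2 Technical assumptions

**Assumption 1.**

- (A.1) The functions $h$ and $\Psi$ are closed, proper, and convex, $\operatorname{dom}\Psi\subseteq\overline{\operatorname{dom}h}$, and $h$ is differentiable on $\operatorname{int}(\operatorname{dom}h)$. The set $X:=\operatorname{int}(\operatorname{dom}h)\cap\operatorname{dom}\Psi$ is nonempty.
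- (A.2) The function $f$ is convex on $\operatorname{dom}\Psi$, differentiable at each point of $X$, and not affine on $X$. Condition (3) holds on $X$ with known $L>0$ and $\mu\ge0$. The value $\bar\phi:=\inf\phi$ is finite.
- (A.3) If $g\in\mathbb E^*$, $a>0$, and $\langle g,\cdot\rangle+a\Psi+h$ is bounded below, then its minimizers form a nonempty bounded subset of $X$, and we can compute one of them.

The choice $\mu=0$ is always allowed. Condition (A.3) is a form of the sufficient admissibility condition in [9]. It holds for the Burg entropy and for Legendre functions of superlinear growth, such as the Shannon entropy.

A segment from a point of $X$ to a point of $\operatorname{dom}\Psi$ lies in $X$ except possibly for its endpoint. By convexity, the infima in (A.2) and (A.3) can therefore be taken over $X$.

We use the following standard fact [6]. Suppose $F-Wh$ is convex, where $W>0$, and $z^+$ minimizes $F$ over a convex set $K\subseteq X$. Then first-order optimality gives

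$$F(z^+)+WD_h(u,z^+)\le F(u)\quad\text{for all }u\in K. \tag{6}$$

### 1.3 Organization of the paper

Section 1.4 contains the inequality behind our method. Section 2 analyzes the method for general $f$, and Section 3 treats polynomial and logistic objectives. Section 4 treats self-concordant objectives. Section 5 proves the lower bounds.

### 1.4 A key lemma

For $x\in X$ let $\ell_x(u):=f(x)+\langle\nabla f(x),u-x\rangle+\Psi(u)$. Thus $\ell_x$ is convex, $\ell_x(x)=\phi(x)$, and $\phi(u)=\ell_x(u)+D_f(u,x)$.

**Lemma 1.** *Let $x,z\in X$, $A\ge0$, $w:=1+\mu A$, $s:=w/L$, $a\ge s$, and $\theta:=a/(A+a)$. Define*

$$F(u):=(a-s)\big[\ell_x(u)+\mu D_h(u,x)\big]+s\big[\ell_z(u)+\mu D_h(u,z)\big]+wD_h(u,z). \tag{7}$$

*Then for all $u\in X$ and $u_\theta:=x+\theta(u-x)$,*

$$F(u)\le a\phi(u)+wD_h(u,z) \tag{8}$$

*and*

$$F(u)\ge(A+a)\phi(u_\theta)-A\phi(x)+\big[sD_f(u,x)-(A+a)D_f(u_\theta,x)\big]. \tag{9}$$

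*Proof.* By the first inequality in (3), each bracket in (7) is at most $\phi(u)$. This gives (8).

By the second inequality in (3) and $w=sL$, we have $s\ell_z(u)+wD_h(u,z)\ge s\phi(u)$. Hence

$$F(u)\ge(a-s)\ell_x(u)+s\phi(u)=a\ell_x(u)+sD_f(u,x).$$

Convexity of $\ell_x$ gives $a\ell_x(u)\ge(A+a)\ell_x(u_\theta)-A\phi(x)$. Substituting $\ell_x(u_\theta)=\phi(u_\theta)-D_f(u_\theta,x)$ yields (9). □

The bracket in (9) does not contain $h$. It compares two values of $D_f(\cdot,x)$ on one segment.

## 2 Accelerated Bregman proximal gradient with averaged gradients

**Algorithm 1** Gradient averaging template

1. **input:** $x_0\in X$; $z_0:=x_0$; $A_0:=0$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;$w_k:=1+\mu A_k$; $s_k:=w_k/L$; pick $a_k\ge s_k$
4. &emsp;$A_{k+1}:=A_k+a_k$; $\theta_k:=a_k/A_{k+1}$
5. &emsp;$z_{k+1}:=$ a minimizer of (7) for $(x,z,A,a)=(x_k,z_k,A_k,a_k)$
6. &emsp;$x_{k+1}:=(1-\theta_k)x_k+\theta_kz_{k+1}$
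7. **end for**

The function (7) is $a\Psi+(w+\mu a)h$ plus an affine function, so Step 5 is covered by (A.3). For $\mu=0$ it is the step (2) at $z_k$ with

$$g=(1-\beta_k)\nabla f(x_k)+\beta_k\nabla f(z_k),\qquad \beta_k:=1/(La_k).$$

If $f$ is quadratic and $\beta_k=\theta_k$, the iterates coincide with those of the accelerated template in [9].

Call $a_k$ *acceptable* if Step 5 has a solution and the following *decrease condition* holds:

$$A_{k+1}D_f(x_{k+1},x_k)\le s_kD_f(z_{k+1},x_k). \tag{10}$$

**Theorem 1.** *If every $a_k$ is acceptable, then for all $u\in X$ and $k\ge1$*

$$A_k(\phi(x_k)-\phi(u))+w_kD_h(u,z_k)\le D_h(u,x_0). \tag{11}$$

*Furthermore, $a_k\ge s_k$ is acceptable whenever*

$$A_{k+1}\sigma_f(\theta_k)\le s_k. \tag{12}$$

*In particular, $a_k=s_k$ is always acceptable.*

*Proof.* Let $F$ be the function minimized in Step 5. Applying (9) and (10), then (6), and then (8), we get

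$$\begin{aligned}A_{k+1}\phi(x_{k+1})-A_k\phi(x_k)+w_{k+1}D_h(u,z_{k+1})&\le F(z_{k+1})+w_{k+1}D_h(u,z_{k+1})\\&\le F(u)\le a_k\phi(u)+w_kD_h(u,z_k).\end{aligned}$$

Summing over $k$ gives (11).

Under (12) the bracket in (9) is nonnegative for every $u\in X$. Thus $F\ge A_{k+1}\bar\phi-A_k\phi(x_k)$ on $X$, Step 5 has a solution by (A.3), and (10) holds. Finally, $a_k=s_k$ satisfies (12) because $\sigma_f(\theta)\le\theta$. □

To convert (11) into a rate we need two properties of the modulus.

**Lemma 2.** *For $0<\theta\le1/2$ and $0<\bar\theta\le1$,*

$$\sigma_f(\theta)\le(1+4\theta/\bar\theta)^2\sigma_f(\bar\theta). \tag{13}$$

*Moreover, $\sigma_f(\theta)\ge\theta^2$ for all $\theta\in(0,1]$.*

*Proof.* Fix $x,z\in X$, and put $x(t):=x+t(z-x)$ and $q(t):=D_f(x(t),x)$. The function $q$ is convex with $q(0)=q'(0)=0$. In particular it is nondecreasing, and hence so is $\sigma_f$.

Let $m:=\lceil4\theta/\bar\theta\rceil$, $\alpha:=\theta/m\le\bar\theta/4$, and $t_i:=i\alpha$. For $0\le i<m$ the point $x(t_{i+2})$ lies a fraction $2\alpha/(1-t_i)\le\bar\theta$ of the way from $x(t_i)$ to $z$. Therefore

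$$\alpha\big(q'(t_{i+1})-q'(t_i)\big)\le D_f(x(t_{i+2}),x(t_i))\le\sigma_f(\bar\theta)D_f(z,x(t_i))\le\sigma_f(\bar\theta)q(1).$$

Summing over $i$ gives $\alpha q'(\theta)\le m\sigma_f(\bar\theta)q(1)$. Hence $q(\theta)\le\theta q'(\theta)\le m^2\sigma_f(\bar\theta)q(1)$, which proves (13).

If $\sigma_f(1/2)=0$, then $f$ is affine on both halves of every segment in $X$. Being differentiable, it is affine on $X$, contrary to (A.2). Thus $\sigma_f(1/2)>0$. Iterating (5) gives $\sigma_f(\theta^n)\le\sigma_f(\theta)^n$. By (13),

$$0<\sigma_f(1/2)\le9\theta^{-2n}\sigma_f(\theta)^n$$

for every $n$, and so $\sigma_f(\theta)\ge\theta^2$. □

Consider the following *doubling rule*. Start from $a=s_k$, replace $a$ by $2a$ as long as $2a\le A_k$ and $2a$ is acceptable, and let $a_k$ be the final value. For $k\ge1$ this takes at most $1+\log_2(LA_k)$ trials. All trials use the same two gradients.

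**Theorem 2.** *Algorithm 1 with the doubling rule satisfies, for all $u\in X$ and $k\ge1$,*

$$\phi(x_k)-\phi(u)\le\min\left\{\frac1k,\ 3200\,\sigma_f\!\left(\frac1k\right)\right\}LD_h(u,x_0). \tag{14}$$

*If $\bar\theta\in(0,1]$ satisfies $\sigma_f(\bar\theta)\le\mu/(2L)$, then also*

$$\phi(x_k)-\phi(u)\le(1+\bar\theta/2)^{1-k}LD_h(u,x_0). \tag{15}$$

*Proof.* By (11) it suffices to bound $A_k$ from below. We have $A_1=1/L$ and $a_i\ge1/L$, so $A_k\ge k/L$.

Fix $k$, and put $S:=\sigma_f(1/k)$ and $\lambda_i:=\sqrt{2LSA_i}$. Lemma 2 gives $\lambda_i\ge1/k$ for $i\ge1$. We claim that

$$\frac{a_i}{A_i}\ge\frac1{16k\lambda_i}\quad\text{whenever }i\ge1\text{ and }\lambda_i\le\frac12. \tag{16}$$

This is clear if $2a_i>A_i$. Otherwise the trial $2a_i$ was rejected, so it violates (12). Its value of $\theta$ is at most $\min\{1/2,2a_i/A_i\}$. Thus (13) with $\bar\theta=1/k$ yields

$$2A_iS(1+8ka_i/A_i)^2>1/L.$$

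Hence $1+8ka_i/A_i>1/\lambda_i\ge1+1/(2\lambda_i)$, and (16) follows.

From (16) and $\lambda_i\ge1/k$ we get

$$\lambda_{i+1}^2\ge\lambda_i^2+\frac{\lambda_i}{16k}\ge\left(\lambda_i+\frac1{40k}\right)^2$$

as long as $\lambda_i\le1/2$. Therefore $\lambda_k\ge1/40$, that is, $A_k\ge1/(3200LS)$. This proves (14).

For (15), any trial $a\le\bar\theta A_i$ satisfies (12), since $2A_i\sigma_f(\bar\theta)\le\mu A_i/L\le s_i$. Hence the rule stops with $2a_i>\bar\theta A_i$, and $A_{i+1}\ge(1+\bar\theta/2)A_i$. □

When a quadratic bound on the modulus is known, no search is needed.

**Corollary 1.** *Suppose $\sigma_f(\theta)\le C\theta^2$ for all $\theta$. Let $a_k$ be the larger of $s_k$ and the positive root $a$ of $Ca^2=s_k(A_k+a)$. Then for all $u\in X$ and $k\ge1$*

$$\phi(x_k)-\phi(u)\le\min\left\{\frac{4C}{k^2},\ \left(1+\sqrt{\frac{\mu}{CL}}\right)^{1-k}\right\}LD_h(u,x_0). \tag{17}$$

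*Proof.* Either choice of $a_k$ satisfies (12), and $Ca_k^2\ge s_kA_{k+1}$. Using $s_k\ge1/L$ we get

$$\sqrt{A_{k+1}}-\sqrt{A_k}\ge\frac{a_k}{2\sqrt{A_{k+1}}}\ge\frac1{2\sqrt{CL}}.$$

Using $s_k\ge\mu A_k/L$ we get $a_k\ge A_k\sqrt{\mu/(CL)}$. Now apply (11). □

## 3 Polynomial and logistic objectives

By a *segment function* of $f$ we mean $q(t):=D_f(x+t(z-x),x)$, $t\in[0,1]$, for some $x,z\in X$.

**Proposition 1.**

*(a) If $f$ agrees on $X$ with a polynomial of degree at most $p$, then $\sigma_f(\theta)\le(p-1)^2\theta^2$.*

*(b) If every segment function of $f$ is $C^3$ and satisfies $|q'''|\le Bq''$, where $B\ge1$, then $\sigma_f(\theta)\le eB\theta^2$.*

*Proof.* (a) Markov's inequality [5, Section 5.1] states that a polynomial $P$ of degree $n$ satisfies $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$.

The polynomial $Q(t):=q(t)/t$ has degree at most $p-1$ and $Q(0)=0$. By convexity, $0\le Q\le q(1)$ on $[0,1]$. Applying Markov's inequality to $Q-q(1)/2$ gives $|Q'|\le(p-1)^2q(1)$. Thus $q(\theta)=\theta Q(\theta)\le(p-1)^2\theta^2q(1)$.

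(b) Put $J(\theta):=q(\theta)/\theta^2=\int_0^1(1-t)q''(\theta t)\,dt$. For $\theta\ge1/B$, convexity gives $J(\theta)\le Bq(1)$. The hypothesis implies $|J'|\le BJ$, so $J(\theta)\le eJ(1/B)$ for $\theta\le1/B$. □

**Corollary 2.** *For every reference function and regularizer satisfying Assumption 1, the bound (17) holds with $C=(p-1)^2$ in case (a) and with $C=eB$ in case (b). The doubling rule attains the same rates, up to absolute constants, without knowing $p$ or $B$.*

*Proof.* Combine Proposition 1 with Corollary 1 and Theorem 2. □

The hypothesis in (b) is the generalized self-concordance of Bach [3]. It holds for a convex quadratic plus any nonnegative combination of logistic or exponential losses of margins $\langle c_j,x\rangle$, provided that $|\langle c_j,z-x\rangle|\le B$ on $X$.

One application is statistically preconditioned logistic regression [11]. There $h$ is built from a local sample, and each gradient costs one round of communication. The accelerated rate in [11] contains a gain factor whose a priori bound is the Euclidean condition number of $h$. On a bounded domain, Corollary 2 gives $\mathcal O(\sqrt{BL/\mu}\log(1/\epsilon))$ rounds with no such factor.

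## 4 Bregman proximal level method

We say that $f$ is *$M$-self-concordant* if its segment functions are $C^3$ and satisfy $|q'''|\le2M(q'')^{3/2}$. Such a function can have $\sigma_f(\theta)=\theta$, because of segments that start near the boundary of its domain. Algorithm 2 handles this by imposing the model at $x_k$ as a constraint.

**Algorithm 2** Level template

1. **input:** $x_0\in X$ and a target value $\tau$; $z_0:=x_0$
2. **for** $k=0,1,2,\dots$ **do**
3. &emsp;$z_{k+1}\in\arg\min_u\{\ell_{z_k}(u)+LD_h(u,z_k):\ \ell_{x_k}(u)\le\tau\}$
4. &emsp;$x_{k+1}\in\arg\min\{\phi(x):\ x\in[x_k,z_{k+1}]\}$
5. **end for**

Step 3 has a solution in $X$ when $\tau>\bar\phi$. Indeed, its objective is bounded below by (3) and Slater's condition holds, so there is a Lagrange multiplier. By (A.3) the corresponding Lagrangian has bounded level sets. A minimizing sequence for Step 3 is also minimizing for the Lagrangian. Any of its limit points therefore lies in $X$ and, by closedness, solves Step 3.

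Thus Step 3 is again a Bregman step with an average of $\nabla f(x_k)$ and $\nabla f(z_k)$. The weights are now set by a scalar multiplier.

**Theorem 3.** *Suppose $f$ is $M$-self-concordant, $u\in X$, and $\phi(u)<\tau$. Let $R:=LD_h(u,x_0)$. Then Algorithm 2 satisfies, for $k\ge1$,*

$$\phi(x_k)-\tau\le\min\left\{\frac Rk,\ \max\left\{\frac{128R}{k^2},\frac{2048M^2R^2}{k^3}\right\}\right\}. \tag{18}$$

*Proof.* It suffices to treat $M>0$. After multiplying $f,\Psi,L,\tau$ by $M^2$, we may assume that $M=1$.

Put $\delta_i:=\phi(x_i)-\tau$ and $r_i:=\phi(z_i)-\tau$. Step 4 gives $\delta_i\le\min\{\delta_{i-1},r_i\}$. We may assume that $\delta_k>0$, so that $r_1,\dots,r_k>0$.

The point $u$ is feasible in every Step 3. Hence (3) and (6) give

$$\phi(z_{i+1})+LD_h(u,z_{i+1})\le\phi(u)+LD_h(u,z_i).$$

Consequently $\sum_{i=1}^kr_i\le R$, and $\delta_k\le R/k$.

Let $r:=2R/k$ and $K:=\max\{32r,256r^2\}$. Call $i\in\{1,\dots,k\}$ *good* if $r_i\le r$. More than $k/2$ indices are good. At the first of them, $1/\delta_i\ge1/r\ge1/K$. We show that each later good index satisfies

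$$\delta_i\le\delta_{i-1}-\delta_{i-1}^2/K. \tag{19}$$

This implies $1/\delta_i\ge1/\delta_{i-1}+1/K$. Hence $\delta_k\le2K/k$, which is (18).

To prove (19), let $x=x_{i-1}$ and $z=z_i$, and let $q$ be their segment function. Put $\rho:=\sqrt{q''(0)}$ and $G:=\phi(x)-\ell_x(z)$. The constraint in Step 3 gives $G\ge\delta_{i-1}$. Also $q(1)=G+r_i-\delta_{i-1}\le G+r$.

Self-concordance gives $q(1)\ge\rho-\log(1+\rho)$, and $q(\theta)\le-\theta\rho-\log(1-\theta\rho)$ for $\theta\rho<1$ [16, Section 4.1]. In particular,

$$q(1)\ge\frac{\rho^2}{2(1+\rho)},\qquad q(\theta)\le\theta^2\rho^2\ \text{ if }\theta\rho\le\frac12.$$

The first inequality yields $\rho^2\le N:=\max\{4(G+r),16(G+r)^2\}$. Take $\theta:=G/(2N)$, so that $\theta\le1/8$ and $\theta\rho\le1/8$. Convexity of $\ell_x$ gives

$$\delta_{i-1}-\delta_i\ge\theta G-q(\theta)\ge\frac{G^2}{4N}.$$

The last expression is nondecreasing in $G$. Since $G\ge\delta_{i-1}$ and $\delta_{i-1}\le r$, it is at least $\delta_{i-1}^2/K$. □

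The optimal value need not be known.

**Corollary 3.** *Let $f$ be $M$-self-concordant and $\epsilon>0$. Suppose we know $\Delta>\epsilon$ with $\phi(x_0)-\bar\phi\le\Delta$. Suppose we also know $R\ge LD_h(u,x_0)$ for some $u\in X$ with $\phi(u)\le\bar\phi+\epsilon$. Then $\lceil\log_2(\Delta/\epsilon)\rceil$ runs of Algorithm 2, each of*

$$\mathcal O\left(1+\sqrt{R/\epsilon}+(M^2R^2/\epsilon)^{1/3}\right)$$

*iterations, produce a point with $\phi(x)\le\bar\phi+3\epsilon$.*

*Proof.* Call a run successful if it finds a point with $\phi(x)\le\tau+\epsilon$. A run with an unsolvable step counts as a failure. By Theorem 3, every $\tau>\bar\phi+\epsilon$ succeeds.

Bisect $[\phi(x_0)-\Delta,\phi(x_0)]$, lowering the upper endpoint after a success and raising the lower endpoint after a failure. The lower endpoint never exceeds $\bar\phi+\epsilon$. The best value found never exceeds the upper endpoint by more than $\epsilon$. Stop when the interval has length at most $\epsilon$. □

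**Example 1.** Both test problems of [9] are 1-self-concordant. Let $h(x)=-\sum_{i=1}^n\log x_i$, let $\bar x$ be a minimizer, and take $u=(1-\epsilon/\Delta)\bar x+(\epsilon/\Delta)x_0$.

(a) In D-optimal design, $f(x)=-\log\det(H\operatorname{Diag}(x)H^\top)$ on the simplex, and $L=1$ [14]. With $x_0$ uniform we can take $R=n\log(\Delta/\epsilon)$.

(b) In the Poisson problem, $f(x)=\sum_j(\langle c_j,x\rangle-b_j\log\langle c_j,x\rangle)$ with nonzero $c_j\ge0$ and integer counts $b_j\ge0$, and $L=\|b\|_1$ [4]. Any $R\ge\|b\|_1\big(\sum_i\bar x_i/x_{0,i}+n\log(\Delta/\epsilon)\big)$ is valid.

Both bounds allow any additional convex regularizer that is finite at $x_0$, and both allow solutions on the boundary. Neither involves a condition number of the data.

## 5 Lower bounds

Following [7], call a first-order oracle *$\eta$-accurate* if at each $x\in X$ it returns $(\tilde f,\tilde g)$ with

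$$|\tilde f-f(x)|\le\eta,\qquad|\langle\tilde g-\nabla f(x),u-v\rangle|\le\eta\quad\text{for all }u,v\in X.$$

Algorithm 1 tolerates such an oracle. Take $\mu=0$, and choose $a_k$ either as in Corollary 1 or by the doubling rule with (12) as its test. In the proof of Theorem 1, the use of (6) then loses at most $a_k\eta$. Hence the sublinear bounds in (14) and (17) increase by at most $\eta$.

The next theorem turns any univariate convex function into a hard problem.

**Theorem 4.** *Let $\psi$ be convex and differentiable on $[0,1]$, with $\psi(0)=\psi'(0)=0<\psi(1)$. Let $k\ge1$ and $0<\delta\le1/2$, and put*

$$d:=\left\lceil2\log_2\frac{2(k+1)^2}{\delta}\right\rceil,\qquad T:=(k+1)d.$$

*There exist a polytope $X\subseteq[0,1]^n$ with $n\le T2^{d+1}$, a point $x_0\in X$, and a family of objectives $f$ with the following properties. Here $\Psi$ is the indicator of $X$ and $h(x)=\sum_{j=1}^n\psi(x_j)$.*

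*(a) Each $f$ is a sum of $T$ of the terms of $h$, so (3) holds with $L=1$ and $\mu=0$. It has a minimizer $\bar x\in X$ with $f(\bar x)=0$ and $D_h(\bar x,x_0)\le T\psi(1)$.*

*(b) Each $f$ has a $T\psi'(\delta)$-accurate oracle such that the following holds. For every randomized method that makes $k$ queries in $X$ and returns $y\in X$, some $f$ in the family satisfies*

$$f(y)\ge T\psi\left(\frac1{2T}\right)$$

*with probability at least $1/2$.*

*Proof.* Extend $\psi$ to a differentiable convex function on $\mathbb R$.

*Construction.* Form a layered graph with levels $0,\dots,T$. The vertices at level $i$ are the binary strings of length $\min\{i,d\}$. Each vertex at a level $i<T$ has two outgoing edges, labeled $0$ and $1$. An edge leads to the string obtained by appending its label and keeping at most the last $d$ bits.

Let $X$ be the set of unit flows from level $0$ to level $T$. Write $x(e)$ and $x(v)$ for the flow through an edge and a vertex. Let $x_0$ split evenly at every vertex.

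A string $\xi\in\{0,1\}^T$ determines a path $v_0,\dots,v_T$. Let $e_i$ be the edge that leaves $v_{i-1}$ with the *opposite* label $1-\xi_i$, and define

$$f_\xi(x):=\sum_{i=1}^T\psi(x(e_i)).$$

This function is nonnegative, and it vanishes at the unit flow $\bar x$ along the path. The vector $\nabla h(x_0)$ is constant on each level, so $\langle\nabla h(x_0),\bar x-x_0\rangle=0$. Hence $D_h(\bar x,x_0)\le h(\bar x)=T\psi(1)$. This proves (a).

*The oracle.* At a query $x$, the oracle drops the terms with $x(e_i)\le\delta$ and returns the value and gradient of the remaining sum. Since $\psi(\delta)\le\psi'(\delta)$ and $X\subseteq[0,1]^n$, it is $T\psi'(\delta)$-accurate.

*Each query reveals at most $d$ new bits.* Fix the random choices of the method, and draw $\xi$ uniformly. Consider an auxiliary run in which the answer to query $j$ also drops all terms with $i>jd$. Let $y_1,\dots,y_k$ be its queries and $y_{k+1}$ its output. Then $y_j$ depends only on the first $(j-1)d$ bits of $\xi$.

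For $i\ge jd$, the vertex $v_i=(\xi_{i-d+1},\dots,\xi_i)$ is therefore independent of $y_j$ and uniform on its level. Thus $y_j(v_i)$ has expectation $2^{-d}$. A union bound shows that

$$y_j(v_i)\le\delta\quad\text{for all }1\le j\le k+1\text{ and }jd\le i\le T \tag{20}$$

fails with probability at most $(k+1)^2d/(\delta2^d)$. This is at most $1/2$, because $2^{d/2}\ge d$ and $2^{d/2}\ge2(k+1)^2/\delta$.

Suppose (20) holds. For $i>jd$ we have $y_j(e_i)\le y_j(v_{i-1})\le\delta$, so the true oracle drops these terms as well. By induction the two runs coincide.

*The error.* The output $y=y_{k+1}$ satisfies $y(v_i)\ge y(v_{i-1})-y(e_i)$. Summing over $i$ and using (20), we get

$$\sum_{i=1}^Ty(e_i)\ge1-y(v_T)\ge\frac12.$$

Since $\psi$ is convex and nondecreasing, $f_\xi(y)\ge T\psi(1/(2T))$. Averaging over the random choices of the method gives a fixed $\xi$ as in (b). □

Theorem 4 shows that the modulus in (14) is the right quantity. Given any objective $f_0$, choose a segment function $\psi$ of $f_0$ with $\psi(1/(2T))\ge\frac12\sigma_{f_0}(1/(2T))\psi(1)$. The hard objectives are sums of affine restrictions of $f_0$, up to affine terms, so $\sigma_f\le\sigma_{f_0}$. By (13), for $k\ge2$ their error is

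$$\Omega\left(\frac{\sigma_{f_0}(1/k)}{d^2}\right)LD_h(\bar x,x_0),\qquad d=\mathcal O(\log(k/\delta)).$$

For the classes of Sections 3 and 4 we obtain the following.

**Corollary 4.** *Fix $\nu\ge1$ and let $k\ge2$. Consider problems with $LD_h(\bar x,x_0)\le R$ and methods that make $k$ feasible queries to an $Rk^{-\nu}$-accurate oracle. Up to positive constants depending only on $\nu$, the worst-case error is, with probability at least $1/2$, at least*

*(a) $\dfrac R{\log^2k}\min\left\{\dfrac{p^2}{k^2},\dfrac1k\right\}$ for convex polynomials of degree at most $p$, where $p\ge2$;*

*(b) $\dfrac{BR}{k^2\log^2k}$ for the class in Proposition 1(b), where $1\le B\le k$;*

*(c) $\dfrac R{k^2\log^2k}+\dfrac{M^2R^2}{k^3\log^3k}$ for $M$-self-concordant objectives, where $M^2R\le k^2$.*

*Proof.* In each case we apply Theorem 4 with $1/\delta$ polynomial in $k$, so that $T=\mathcal O(k\log k)$. The classes in (a) and (b) are closed under scaling, so there it suffices to treat one value of $R$.

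(a) Let $m:=\min\{\lfloor p/2\rfloor,\lceil\sqrt k\rceil\}$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and

$$\psi''(t)=\left(\frac{\sin^2(m\alpha)}{m^2\sin^2\alpha}\right)^2,\qquad t=\sin^2\alpha,\quad 0\le\alpha\le\pi/2.$$

The quotient is a polynomial of degree $m-1$ in $t$. Hence $\psi$ is a convex polynomial of degree $2m\le p$.

We have $\psi''(t)\le\min\{1,(m^2t)^{-2}\}$, so $\psi(1)\le2/m^2$ and $\psi'(\delta)\le\delta$. For $t\le1/m^2$ we have $m\alpha\le\pi/2$, so $\psi''(t)\ge(2/\pi)^4>1/7$. Together with convexity, this gives

$$\psi(\theta)\ge\frac{\min\{m^2\theta^2,\theta\}}{14m^2}.$$

Take $R=T\psi(1)$ and $\delta=k^{-\nu}/(14m^2)$. The oracle is $Rk^{-\nu}$-accurate, and the error is at least $\frac R{28}\min\{m^2/(4T^2),1/(2T)\}$.

(b) Take $\psi(t)=e^{-Bt}-1+Bt$, $R=TB$, and $\delta=k^{-\nu-1}$. Then $\psi(1)\le B$ and $\psi'(\delta)\le B^2\delta$. Since $\psi(\theta)\ge B^2\theta^2/(2e)$ for $B\theta\le1$, the error is at least $BR/(8eT^2)$.

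(c) The first term is case (a) with $p=2$. For the second, scale to $M=1$. Take $\delta=k^{-\nu-1}$, $\rho=R/T\le k$, and $\psi(t)=\rho t-\log(1+\rho t)$. Sums of such terms are 1-self-concordant. We have $\psi(1)\le\rho$ and $\psi'(\delta)\le\rho^2\delta$. Since $\psi(\theta)\ge\rho^2\theta^2/4$ for $\rho\theta\le1$, the error is at least $R^2/(16T^3)$. □

We do not know whether the logarithmic factors can be removed, or whether the dependence on $p$, $B$, and $M$ remains optimal for exact oracles or infeasible queries.
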